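\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Training GANs in Polynomial Time via\\ Noisy Residual Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a GAN that provably learns high-dimensional multimodal distributions by simultaneous stochastic gradient steps. Its generator is a deep residual network with Gaussian noise in every layer and a small energy penalty. Each layer is updated at noised real samples, and the discriminator is a classifier trained with $\alpha$-loss, for any $\alpha\in(0,\infty]$. For every bounded data distribution with instance noise, the iterates approach the real distribution in Kullback-Leibler divergence, up to approximation error, using polynomially many steps and samples. The result covers linear models and wide two-layer networks. It needs no isoperimetric inequality, warm start, optimal discriminator or separation of time scales. The proof shows that depth and noise make the generator's gradient obey the first-order convexity inequality against every bounded discriminator. With unlimited capacity, neither the penalty nor the noised samples are needed: every stationary point of the $\alpha$-GAN objective is nearly optimal. We also show that without enough depth, mode collapse can last exponentially long for every $\alpha$.
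\end{abstract}

\section{Introduction}
Goodfellow \emph{et al.}~\cite{Goodfellow14} proposed to learn a distribution through a game between two models. In a \emph{generative adversarial network} (GAN), a generator turns noise into samples, a discriminator tries to tell them from real data, and both take gradient steps on one value function. If the game could be solved exactly, the generator would recover the real distribution. In practice the generator's gradient may vanish, the iterates may oscillate, and entire modes of the data may be lost.

A common response has been to change the value function~\cite{Nowozin16,Arjovsky17}. Kurri \emph{et al.}~\cite{Kurri21} unified several choices in $\alpha$-GAN. They identified its ideal objective as the Arimoto divergence, and suggested that tuning $\alpha$ could relieve vanishing gradients and mode collapse. Welfert \emph{et al.}~\cite{Welfert23} added estimation bounds, a gradient analysis and experiments. These works leave open the question behind them: \emph{can gradient-based adversarial training be guaranteed to learn a multimodal distribution with a reasonable amount of time and data?} Diffusion models have such a theory, in which an accurate denoiser is essentially all that is required~\cite{Chen23}. To our knowledge, no guarantee of that generality was known for GAN training.

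In this paper we give a positive answer for a generator made of many small noisy residual layers. We prove the following.
\begin{itemize}
\item Our main result is a global guarantee for simultaneous stochastic training, with finite models and one real sample per step (Theorem~\ref{thm:main}). A uniformly chosen iterate is close to the real distribution in Kullback-Leibler (KL) divergence, which rules out mode collapse. The bound is polynomial. It holds for every $\alpha$, every initialization and every fixed ratio of learning rates. The shape of the data enters only through two approximation errors.
\item For generators that are linear in their parameters, we construct a discriminator of polynomial size for which only the generator's approximation error matters (Theorem~\ref{thm:disc}). Thus, whenever the generator can represent the denoisers of a diffusion model to inverse-polynomial accuracy, adversarial training learns the distribution in polynomial time.
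\item In the unlimited-capacity setting of \cite{Kurri21}, the unmodified $\alpha$-GAN objective has no bad stationary points. Gradient descent makes the Arimoto divergence small in polynomially many steps (Theorem~\ref{thm:capacity}).
\item Depth is necessary. With too few layers, a missing mode can stay missing for an exponentially long time, whatever the value of $\alpha$ (Theorem~\ref{thm:depth}).
\end{itemize}
All the positive results follow from one inequality for the generator's gradient (Theorem~\ref{thm:key}).

Section~\ref{sec:prelim} describes the model and earlier work, and Section~\ref{sec:control} states the gradient inequality. Section~\ref{sec:capacity} treats unlimited capacity, and Section~\ref{sec:samples} treats training from samples. Proofs are collected in the appendices.

\section{$\alpha$-GAN and Noisy Residual Generators}\label{sec:prelim}
We begin with the loss and the generator, and then discuss what is known about GAN training. Logarithms are natural, $|\cdot|$ is the Euclidean norm, $[z]_r$ is the projection of $z$ onto the centered ball of radius $r$, and $\gamma=\mathcal N(0,I_d)$.

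\begin{definition}[Sypherd \emph{et al.}~\cite{Sypherd19}]
For $\alpha\in(0,\infty]$ and a prediction $t\in[0,1]$, the binary $\alpha$-loss is
\begin{equation}
\ell_\alpha(1,t)=\ell_\alpha(0,1-t)=\frac{\alpha}{\alpha-1}\Big(1-t^{\frac{\alpha-1}{\alpha}}\Big),
\end{equation}
read as $-\log t$ for $\alpha=1$ and as $1-t$ for $\alpha=\infty$.
\end{definition}

The data $Y\in\R^d$ have an arbitrary distribution with $|Y|\le R$, where $R\ge1$. The discriminator sees them with Gaussian instance noise, so the real distribution $P_r$ is the law of $Y+Z$ with $Z\sim\gamma$ independent of $Y$. Unit variance is only a choice of scale: $R$ is the ratio of the radius of the data to the noise level, and the noise level can be as small as desired. The same smoothing appears as early stopping in diffusion models~\cite{Chen23}.

\begin{definition}
Let $K\ge1$ and $h=1/K$. A noisy residual generator of depth $K$ is a tuple $b=(b_0,\dots,b_{K-1})$ of measurable maps $b_k:\R^d\to\R^d$ with $|b_k|\le R$. From independent $Z_0,\dots,Z_{K-1}\sim\gamma$ it computes
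\begin{equation}\label{eq:gen}
X_0=0,\qquad X_{k+1}=X_k+h\,b_k(X_k)+\sqrt h\,Z_k .
\end{equation}
Its output $X_K$ has law $P_b$, and its energy is $\mathcal E(b)=\frac h2\sum_k\E|b_k(X_k)|^2$.
\end{definition}
This is a discretized neural stochastic differential equation. Such generators were studied by Tzen and Raginsky~\cite{Tzen19} and trained adversarially by Kidger \emph{et al.}~\cite{Kidger21}.

For a discriminator $D:\R^d\to[0,1]$, the $\alpha$-GAN value is
\begin{equation}
V_\alpha(b,D)=-\E_{P_r}\ell_\alpha(1,D)-\E_{P_b}\ell_\alpha(0,D).
\end{equation}
We write $\Gamma(b,D)=V_\alpha(b,D)+2\ell_\alpha(1,\frac12)$ for the advantage of $D$ over random guessing. By \cite[Theorem~1]{Kurri21}, the maximum of $\Gamma(b,\cdot)$ is the Arimoto divergence
\begin{equation}
D_{f_\alpha}(P_r\|P_b)=\frac{\alpha}{\alpha-1}\Big(\int(p_r^\alpha+p_b^\alpha)^{\frac1\alpha}dx-2^{\frac1\alpha}\Big).
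\end{equation}
It is attained at $D^*=p_r^\alpha/(p_r^\alpha+p_b^\alpha)$. Here $p_r,p_b$ are the densities, and limits are taken for $\alpha\in\{1,\infty\}$.

\subsection{Background on GAN Training}
Nagarajan and Kolter~\cite{Nagarajan17}, Mescheder \emph{et al.}~\cite{Mescheder18} and Huang \emph{et al.}~\cite{Huang24} proved convergence of simultaneous training near an equilibrium. Khrulkov \emph{et al.}~\cite{Khrulkov21} tied the local rate to the Poincar\'e constant of the data, which can be exponentially large for separated modes. Huang and Zhang~\cite{HuangZhang23} proved global convergence for an optimal discriminator and a generator of unlimited capacity, without a rate. Global guarantees from samples are known for structured families, such as one-layer generators~\cite{Lei20} and a hierarchical sparse coding model~\cite{AllenZhu23}.

Grnarova \emph{et al.}~\cite{Grnarova18} obtained a mixed equilibrium by online learning, assuming that the generator's nonconvex subproblem can be solved. Statistical analyses likewise assume that the game has been solved~\cite{Liang18,Puchkin21}. Even a solution may not be enough, since Arora \emph{et al.}~\cite{Arora17} showed that a small discriminator can be fooled by a distribution with very small support.

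Our approach borrows from reinforcement learning. The telescoping argument below is the performance difference lemma of Kakade and Langford~\cite{Kakade02}, which underlies global analyses of policy gradient methods~\cite{Agarwal21}; see \cite{Zhao23,Zhou23} for continuous time. Restarting from the states of an expert was used for inverse reinforcement learning by Swamy \emph{et al.}~\cite{Swamy23}. The link between entropy-regularized adversarial training and energy-based models appears in \cite{Ho16,Finn16}, and the convergence of adversarial imitation learning is studied in \cite{Zhang20}. In generative modeling, Fan and Lee~\cite{Fan23} apply policy gradients to a diffusion sampler against a critic, and the generators of \cite{Xiao22,Sauer24} receive noised real data during training.

\section{Control Perspective of the Generator}\label{sec:control}
For a fixed discriminator, the generator minimizes a cost
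\begin{equation}
J(b)=\E\,u(X_K)+\lambda\,\mathcal E(b),
\end{equation}
where $u$ is bounded and measurable and $\lambda\ge0$. The $\alpha$-GAN corresponds to $u=-\ell_\alpha(0,D)$ and $\lambda=0$. Define the costs-to-go by $u_K=u$ and, for $k<K$,
\begin{align}
Q_k(x)&=\E\,u_{k+1}(x+\sqrt h Z),\\
u_k(x)&=\tfrac{\lambda h}{2}|b_k(x)|^2+Q_k\big(x+hb_k(x)\big).\label{eq:bellman}
\end{align}
Then $J(b)=u_0(0)$. Neither $Q_k$ nor the law of $(X_0,\dots,X_k)$ depends on $b_k$. The derivative of $J$ with respect to $b_k$ in a bounded direction $v$ is therefore $h\,\E\ip{v(X_k)}{g_k(X_k)}$, where
\begin{equation}\label{eq:grad}
g_k(x)=\lambda b_k(x)+\nabla Q_k\big(x+hb_k(x)\big).
\end{equation}
We call $g=(g_k)$ the \emph{gradient}. For smooth models, $hg_k(x)$ is the mean backpropagated signal at layer $k$ given the input $x$. Differentiating the Gaussian density gives the likelihood-ratio form~\cite{Williams92}
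\begin{align}
g_k(x)&=\lambda b_k(x)+\sqrt K\,\E[c_kZ_k\mid X_k=x],\label{eq:lr}\\
c_k&=u(X_K)+\frac{\lambda h}{2}\sum_{j>k}|b_j(X_j)|^2,\label{eq:cost}
\end{align}
which needs no smoothness.

We compare the generator with a path that ends at real data:
\begin{equation}\label{eq:path}
Y_0=0,\qquad Y_{k+1}=Y_k+hY+\sqrt h\,Z_k ,
\end{equation}
with the $Z_k$ independent of $Y$. Then $Y_K\sim P_r$, and $Y_k$ is distributed as the noised sample $khY+\sqrt{kh}\,Z$. Let
\begin{equation}
b_k^*(y)=\E[Y\mid Y_k=y]
\end{equation}
be the \emph{denoiser}, so that $|b_k^*|\le R$. This is the function that a diffusion model estimates. For tuples of vector fields put
\begin{equation}
\ip{v}{w}_r=h\sum_{k=0}^{K-1}\E\ip{v_k(Y_k)}{w_k(Y_k)},
\end{equation}
with norm $\|\cdot\|_r$. Finally, set
\begin{equation}
\Lambda=1+\log K,\quad S=128R^2+\Lambda,\quad \Delta=\frac{2R^2\Lambda S}{K}.
\end{equation}
Up to logarithms, $\Delta$ is of order $R^4/K$.

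\begin{theorem}[gradient inequality]\label{thm:key}
Let $K\ge64R^2$ and $M\ge\sup u-\inf u+\lambda R^2/2$. For every generator $b$, we have $\|g\|_r\le\lambda R+M\sqrt S$ and
\begin{align}
\ip{b-b^*}{g}_r\ge{}&\E_{P_b}u-\E_{P_r}u+\lambda\KL(P_r\|P_b)-M\Delta\nonumber\\
&+\lambda\big(\KL(P_b\|\gamma)-\KL(P_r\|\gamma)\big).\label{eq:key}
\end{align}
\end{theorem}

\begin{remark}
For $\lambda=0$, \eqref{eq:key} is the inequality that convex optimization uses to bound suboptimality by a gradient. Here it holds for an arbitrary bounded $u$, with an error that vanishes with depth. The main step is a dimension-free bound on $\nabla^2Q_k$ that does not involve Lipschitz constants of the layers. This bound makes the performance difference lemma linear in the layer outputs. As a result, ordinary gradient steps suffice, and no density ratio between real and generated states appears.
\end{remark}
Appendix~\ref{app:key} proves Theorem~\ref{thm:key}.

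\section{$\alpha$-GAN with Unlimited Capacity}\label{sec:capacity}
In this section every layer can be any measurable map, and the objective is $V_\alpha$ itself. Fix $\delta\in[0,\frac12)$ such that $M:=\ell_\alpha(1,\delta)$ is finite, and let discriminators take values in $[\delta,1-\delta]$. For $\alpha>1$ one can take $\delta=0$. Let $g$ be the gradient for $u=-\ell_\alpha(0,D)$ and $\lambda=0$. Projected gradient descent is
\begin{equation}\label{eq:gd}
b_k^{t+1}(x)=\big[\,b_k^t(x)-\eta\,g_k^t(x)\,\big]_R .
\end{equation}
This update sees the data only through the discriminator. We call $b$ \emph{stationary} for $D$ if, for each $k$, almost surely $\ip{g_k(X_k)}{y-b_k(X_k)}\ge0$ for all $|y|\le R$. This is the first-order condition for a constrained local minimum.

\begin{theorem}[global optimality]\label{thm:capacity}
Let $\alpha\in(0,\infty]$ and $K\ge64R^2$.
\begin{enumerate}
\item For all $b$ and $D$, $\Gamma(b,D)\le2R\|g\|_r+M\Delta$. If $b$ is stationary for $D$, then $\Gamma(b,D)\le M\Delta$.
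\item Run \eqref{eq:gd} from any $b^1$ with $\eta=2R/(M\sqrt{ST})$, against any discriminators $D^1,\dots,D^T$, which may be chosen adaptively. Then
\begin{equation}
\frac1T\sum_{t=1}^T\Gamma(b^t,D^t)\le M\Big(2R\sqrt{S/T}+\Delta\Big).
\end{equation}
\item If $D$ is the optimal discriminator $D^*$ clipped to $[\delta,1-\delta]$, then $D_{f_\alpha}(P_r\|P_b)\le\Gamma(b,D)+2\ell_\alpha(1,1-\delta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Up to logarithms, depth $MR^4/\epsilon$ and $M^2R^4/\epsilon^2$ steps bring the average Arimoto divergence below $\epsilon$, for every data distribution. Part~1 says that the gradient, measured along noised data, cannot vanish while the divergence is large. The loss enters through $M$. For $\alpha>1$ it is the constant $\alpha/(\alpha-1)$. With $\delta$ of order $\epsilon$, it is of order $\log(1/\epsilon)$ for $\alpha=1$ and $\epsilon^{1-1/\alpha}$ for $\alpha<1$.
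\end{remark}
The argument is given in Appendix~\ref{app:capacity}.

\subsection{Necessity of Depth}
The next result shows that the choice of loss cannot replace depth in Theorem~\ref{thm:capacity}.

\begin{theorem}[persistent mode collapse]\label{thm:depth}
Let $d=1$, let $Y$ be uniform on $\{-R,R\}$, and let $\alpha$ and $K$ be arbitrary. Run \eqref{eq:gd} from $b_k^1\equiv R$ against discriminators that are each constant on $[R/2,\infty)$. If
\begin{equation}
\eta T\le\frac{R}{4MK}\,e^{R^2/(64K)},
\end{equation}
then $P_{b^t}\big((-\infty,R/2)\big)\le Ke^{-R^2/(32K)}$ for all $t\le T$.
\end{theorem}
The real distribution gives this half-line mass at least $1/2$. When the bound is below $1/4$, a fixed two-valued discriminator therefore keeps an advantage that depends only on $\alpha$ and $\delta$. So if $\eta T$ is polynomial in $R$, a guarantee like part~2 of Theorem~\ref{thm:capacity} needs $K$ at least of order $R^2/\log R$. Appendix~\ref{app:depth} contains the proof.

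\section{Convergence of Simultaneous Training}\label{sec:samples}
The update \eqref{eq:gd} changes a layer at all inputs, including those the generator rarely visits. Theorem~\ref{thm:key} shows that the inputs that matter are noised real samples, which are easy to draw. This leads to an algorithm for finite models.

Let $A_\theta(k,x)\in\R^d$ and $F_\omega(x)\in\R$ be measurable models, with parameters in the centered balls of radius $\rho$ in $\R^{n_g}$ and $\R^{n_d}$. We assume that, for every input, the Jacobians in the parameters have operator norm at most $1$ and are $\beta$-Lipschitz in the parameters. Linear models with normalized features have $\beta=0$. A two-layer network
\begin{equation}\label{eq:net}
\frac1{\sqrt m}\sum_{j=1}^m s_j\tanh\ip{w_j+\theta_j}{\tilde x},\qquad \tilde x=\frac{(x,1)}{|(x,1)|},
\end{equation}
with fixed unit vectors $s_j$ and initial weights $w_j$, has $\beta=m^{-1/2}$. One such network may be used for each layer and one for the discriminator.

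Given $B,\tau>0$ and the sigmoid $\sigma$, the two players are
\begin{equation}
b_{\theta,k}=[A_\theta(k,\cdot)]_R,\quad D_\omega=\sigma(\tau f_\omega),\quad f_\omega=[F_\omega]_B .
\end{equation}
We add the penalty $\tau2^{1/\alpha-2}\mathcal E(b_\theta)$ to $V_\alpha$. After a rescaling and a shift, the value function becomes
\begin{equation}\label{eq:value}
\E_{P_r}a(f_\omega)+\E_{P_{b_\theta}}a(-f_\omega)+\mathcal E(b_\theta),
\end{equation}
where
\begin{equation}
a(s)=\frac{\ell_\alpha(1,\frac12)-\ell_\alpha(1,\sigma(\tau s))}{\tau\,2^{1/\alpha-2}}.
\end{equation}

A gradient $v$ is passed through a clipping $[z]_r$ by the rule of Cutkosky~\cite{Cutkosky20}. We set $C_r(z,v)=v$ if $|z|\le r$, and otherwise
\begin{equation}
C_r(z,v)=v-\min\{\ip vn,0\}\,n,\qquad n=z/|z|.
\end{equation}
This drops the part of a descent step that would push a saturated output further out.

One training step at $(\theta,\omega)$ uses a fresh sample $Y$ and fresh noise, as follows.
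\begin{enumerate}
\item Let $X=Y+Z$ and draw $X'\sim P_{b_\theta}$. Set
\begin{align*}
\hat g_D={}&\nabla_\omega F_\omega(X)\,C_B\big(F_\omega(X),-a'(f_\omega(X))\big)\\
&+\nabla_\omega F_\omega(X')\,C_B\big(F_\omega(X'),a'(-f_\omega(X'))\big).
\end{align*}
\item Draw $k$ uniformly from $\{0,\dots,K-1\}$ and let $x=khY+\sqrt{kh}\,Z'$. Run \eqref{eq:gen} from $X_k=x$, and compute $c_k$ from \eqref{eq:cost} with $u=a(-f_\omega)$ and $\lambda=1$. Set
\begin{align*}
v&=b_{\theta,k}(x)+\sqrt K\,c_kZ_k,\\
\hat g_G&=\nabla_\theta A_\theta(k,x)^{\!\top}C_R\big(A_\theta(k,x),v\big).
\end{align*}
\item Update both players at once:
\[
\theta\leftarrow[\theta-\eta_G\hat g_G]_\rho,\qquad \omega\leftarrow[\omega-\eta_D\hat g_D]_\rho .
\]
\end{enumerate}
The discriminator sees only final samples. The generator uses the noised sample only as an input, and it is never given a denoising target.

To measure capacity, fix any parameters $\theta^*,\omega^*$ in the two balls with $\sup|A_{\theta^*}|\le R$ and $\sup|F_{\omega^*}|\le B$. Define
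\begin{equation}
\epsilon_G=\|b_{\theta^*}-b^*\|_r,\qquad \epsilon_D=\KL(P_r\|\gamma_{\omega^*}),
\end{equation}
where $\gamma_{\omega^*}$ is the probability measure proportional to $e^{F_{\omega^*}}\gamma$. Thus $\epsilon_G$ is an $L^2$ error for the denoiser and $\epsilon_D$ is an error for the log-density. Neither depends on the distributions met during training.

\begin{theorem}[learning by simultaneous steps]\label{thm:main}
Let $\alpha\in(0,\infty]$, $K\ge64R^2$ and $\kappa:=\tau B(\tau B+2/\alpha)\le1$. Put $M=4B+R^2/2$ and $\nu=2M\sqrt{Kd}$. For every data distribution with $|Y|\le R$, every initialization and all $\eta_G,\eta_D>0$,
\begin{align}
&\frac1T\sum_{t=1}^T\E\,\KL(P_r\|P_{b_{\theta_t}})\le\epsilon_D+2M\sqrt S\,\epsilon_G\nonumber\\
&\qquad+M\Delta+6\kappa B+2\beta\rho^2(\nu+4)\nonumber\\
&\qquad+\frac{2\rho^2}{T}\Big(\frac1{\eta_G}+\frac1{\eta_D}\Big)+\frac{\eta_G\nu^2}{2}+8\eta_D .\label{eq:main}
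\end{align}
For $\alpha=1$, the bound also holds without the condition $\kappa\le1$ if $6\kappa B$ is replaced by $\frac\tau2\sup|F_{\omega^*}|^2$.
\end{theorem}

\begin{remark}
The first line of \eqref{eq:main} is approximation error. The three terms of the second line are made smaller than $\epsilon$ by a polynomial depth $K$, an inverse-polynomial $\tau$ and, for \eqref{eq:net}, a polynomial width $m$. The last line is $O(T^{-1/2})$ for learning rates of order $T^{-1/2}$ in any fixed ratio. With $\eta_G=\eta_D=\rho/(\nu\sqrt T)$ it is at most $5\rho\nu/\sqrt T$. The clipping level can be moderate: since $\E_\gamma(dP_r/d\gamma)^2\le e^{R^2}$, clipping $\log(dP_r/d\gamma)$ at $\pm B$ causes a KL error of at most $2e^{R^2-B}$.
\end{remark}

\begin{remark}
The left side of \eqref{eq:main} averages the divergences of individual generators. It therefore excludes cycling between modes, which a guarantee for their mixture would allow. If $\KL(P_r\|P_b)\le\epsilon$, Pinsker's inequality shows that every set receives its real mass to within $\sqrt{\epsilon/2}$. Every Arimoto divergence is then $O(\sqrt\epsilon)$, as each is at most a constant times total variation~\cite[Theorem~2]{Osterreicher03}. The example of \cite{Arora17} does not arise, because the penalty rules out fooling the discriminator with a needlessly concentrated distribution.
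\end{remark}
Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}.

\subsection{Constructing the Discriminator}
It remains to ask whether $\epsilon_D$ imposes a further restriction on the data. For linear generators it does not.

\begin{theorem}[the denoiser suffices]\label{thm:disc}
For $\epsilon,p\in(0,\frac12)$, there are a depth $K$ and a tolerance $\epsilon_0>0$, with $K$ and $1/\epsilon_0$ polynomial in $R,d,1/\epsilon,1/p$, for which the following holds. Let $A_\theta(k,x)=\Phi_k(x)\theta$ with $\|\Phi_k(x)\|_{\mathrm{op}}\le1$. Suppose that some $\theta^*$ with $|\theta^*|\le\rho_0$ and $\sup|A_{\theta^*}|\le R$ has $\epsilon_G\le\epsilon_0$.

Then one can draw, without data, a linear discriminator with $n_g+n_g^2$ parameters such that, with probability at least $1-2p$ over this draw, training achieves
\[
\frac1T\sum_{t=1}^T\E\,\KL(P_r\|P_{b_{\theta_t}})\le\epsilon
\]
with $T$ polynomial in $R,d,\rho_0,1/\epsilon,1/p$. This holds for every $\alpha$, with hyperparameters that do not depend on the data. Each step takes $O(K)$ evaluations of $\Phi$ and $\mathrm{poly}(K,d,n_g)$ arithmetic operations.
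\end{theorem}
The construction is in Appendix~\ref{app:disc}.

For an example, suppose that the coordinates of $Y$ split into independent blocks of size at most a constant $s$, with the partition and the laws of the blocks unknown. Such data can have exponentially many separated modes. The denoiser acts on each block separately. It is $R^2$-Lipschitz, because its Jacobian is a posterior covariance. Take as features the indicators of grid cells in a large cube, for every layer and every set of at most $s$ coordinates. On each block, use the value of the denoiser at the cell center, and zero outside the cube. This keeps the output norm at most $R$ and achieves $\epsilon_G\le\epsilon_0$ with polynomial $n_g$ and $\rho_0$. So one architecture learns all these distributions in polynomial time. Taking $s=d$ covers every bounded distribution in a fixed dimension.

\section{Conclusion}
With a deep noisy generator, adversarial training converges globally at a polynomial rate for every $\alpha$-loss, and it learns the distribution itself. In this model, it is depth that removes vanishing gradients and mode collapse.

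The results have limits. The guarantee from samples uses the energy penalty and evaluates gradients at noised real data. It treats networks in the regime where they are close to linear in their parameters. Our polynomials have large degree, and we do not claim an advantage over denoising score matching. It remains open to handle feature learning, and to close the gap between the depths $R^2$ and $R^4$ in Theorems~\ref{thm:depth} and~\ref{thm:capacity}.

\appendices
\section{Proof of Theorem~\ref{thm:key}}\label{app:key}
Let $n=\lfloor K/(64R^2)\rfloor\ge1$ and $j_k=\min\{K-k,n\}$. Since $n\ge K/(128R^2)$,
\begin{equation}\label{eq:sumj}
\sum_{k=0}^{K-1}\frac1{j_k}\le\Lambda+\frac Kn\le S .
\end{equation}

\begin{lemma}\label{lem:reg}
For $0\le k<K$ and all $x$,
\[
|\nabla Q_k(x)|\le\frac{M}{\sqrt{j_kh}},\qquad \|\nabla^2Q_k(x)\|_{\mathrm{op}}\le\frac{M\Lambda}{j_kh}.
\]
\end{lemma}
\begin{proof}
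Write $H_tw(x)=\E\,w(x+\sqrt tZ)$ for bounded measurable $w$. This function is smooth. Its first and second derivatives along a unit vector $e$ are obtained by inserting the factors $\ip eZ/\sqrt t$ and $(\ip eZ^2-1)/t$ in the expectation. A standard normal $\xi$ has $\E|\xi|<1$ and $\E|\xi^2-1|=\sqrt{8/(\pi e)}<1$. Hence
\begin{equation}\label{eq:heat}
|\nabla H_tw|\le\frac{\sup|w|}{\sqrt t},\qquad\|\nabla^2H_tw\|_{\mathrm{op}}\le\frac{\sup|w|}{t}.
\end{equation}

Let $L_k=\sup|\nabla Q_k|$ and $w_k=u_k-Q_k$. By \eqref{eq:bellman},
\[
|w_k|\le hM+hRL_k .
\]
Fix $k$, and put $j=j_k$ and $t=jh$, so that $t\le1/(64R^2)$. Iterating $Q_k=H_hu_{k+1}$ gives
\begin{equation}\label{eq:duhamel}
Q_k=H_tu_{k+j}+\sum_{i=1}^{j-1}H_{ih}w_{k+i}.
\end{equation}
The function $u_{k+j}$ takes values in an interval of length $M$. After subtracting a constant, it is bounded by $M/2$.

We bound $L_k$ by backward induction on $k$. For $k=K-1$ the sum in \eqref{eq:duhamel} is empty. In general $j_{k+i}\ge j-i$, so the induction hypothesis gives
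\begin{equation}\label{eq:wbound}
|w_{k+i}|\le hM+RM\sqrt{h/(j-i)},\qquad 1\le i<j.
\end{equation}
We have $\sum_{i<j}i^{-1/2}\le2\sqrt j$ and $\sum_{i<j}(i(j-i))^{-1/2}\le\pi$. So \eqref{eq:heat}--\eqref{eq:wbound} yield
\begin{align*}
L_k&\le\frac{M}{2\sqrt t}+2M\sqrt t+\pi RM\\
&\le\frac M{\sqrt t}\Big(\frac12+\frac1{32}+\frac\pi8\Big)\le\frac M{\sqrt t}.
\end{align*}
This completes the induction.

For the Hessian, note that
\[
\sum_{i=1}^{j-1}\frac1{i\sqrt{j-i}}\le\sqrt j\sum_{i=1}^{j-1}\frac1{i(j-i)}\le\frac{2\Lambda}{\sqrt j}.
\]
Applying \eqref{eq:heat}--\eqref{eq:wbound} again,
\begin{align*}
\|\nabla^2Q_k\|_{\mathrm{op}}&\le\frac M{2t}+M\Lambda+\frac{2RM\Lambda}{\sqrt t}\\
&\le\frac{M\Lambda}{t}\Big(\frac12+\frac1{64}+\frac14\Big)\le\frac{M\Lambda}t.\qedhere
\end{align*}
\end{proof}

Lemma~\ref{lem:reg} and \eqref{eq:sumj} give $\|g-\lambda b\|_r^2\le M^2S$, which proves the bound on $\|g\|_r$.

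Next we telescope the costs-to-go along the path \eqref{eq:path}. As $Z_k$ is independent of $(Y,Y_k)$,
\[
\E\,u_{k+1}(Y_{k+1})=\E\,Q_k(Y_k+hY).
\]
Expand $Q_k$ around $Y_k+hb_k(Y_k)$. The displacement has norm at most $2Rh$. In the linear term, conditioning on $Y_k$ replaces $Y$ by $b_k^*(Y_k)$. With all fields evaluated at $Y_k$,
\begin{multline*}
\E\big[u_k(Y_k)-u_{k+1}(Y_{k+1})\big]\\
=\tfrac{\lambda h}2\E|b_k|^2+h\,\E\ip{b_k-b_k^*}{g_k-\lambda b_k}+r_k,
\end{multline*}
where $|r_k|\le2R^2hM\Lambda/j_k$ by Lemma~\ref{lem:reg}. By \eqref{eq:sumj}, $\sum_k|r_k|\le M\Delta$. The left sides sum to $J(b)-\E_{P_r}u$. Therefore
\begin{align}
\ip{b-b^*}{g}_r\ge{}&\E_{P_b}u-\E_{P_r}u-M\Delta\nonumber\\
&+\lambda\big(\mathcal E(b)-\ip{b^*}{b}_r+\tfrac12\|b\|_r^2\big).\label{eq:pdl}
\end{align}

It remains to bound the last line. Let $\mathbf P$ and $\mathbf Q$ be the laws of the paths \eqref{eq:path} and \eqref{eq:gen}, and let $\mathbf W$ be the law of \eqref{eq:gen} with zero drift. The Gaussian transition densities give
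\begin{align}
\frac{d\mathbf P}{d\mathbf W}(y)&=\E\,e^{\ip Y{y_K}-|Y|^2/2}=\frac{dP_r}{d\gamma}(y_K),\\
\log\frac{d\mathbf Q}{d\mathbf W}(y)&=\sum_k\Big(\ip{b_k(y_k)}{y_{k+1}-y_k}-\tfrac h2|b_k(y_k)|^2\Big).\label{eq:llr}
\end{align}
The mean of \eqref{eq:llr} is $\mathcal E(b)$ under $\mathbf Q$, and it is $\ip{b^*}b_r-\frac12\|b\|_r^2$ under $\mathbf P$. Also $\KL(P_r\|\gamma)\le R^2/2$ is finite. By data processing,
\[
\mathcal E(b)=\KL(\mathbf Q\|\mathbf W)\ge\KL(P_b\|\gamma)
\]
and
\begin{align*}
\KL(P_r\|\gamma)-\ip{b^*}b_r+\tfrac12\|b\|_r^2&=\KL(\mathbf P\|\mathbf Q)\\
&\ge\KL(P_r\|P_b).
\end{align*}
Substituting both bounds in \eqref{eq:pdl} proves \eqref{eq:key}.

\section{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}
The function $u=-\ell_\alpha(0,D)$ takes values in $[-M,0]$. Since $\ell_\alpha(1,\cdot)$ is convex,
\[
\ell_\alpha(1,D)+\ell_\alpha(0,D)\ge2\ell_\alpha(1,\tfrac12).
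\]
Integrating this under $P_r$ and using Theorem~\ref{thm:key},
\begin{equation}\label{eq:gap}
\Gamma(b,D)\le\E_{P_b}u-\E_{P_r}u\le\ip{b-b^*}g_r+M\Delta .
\end{equation}
The first claim of part~1 follows from $\|b-b^*\|_r\le2R$. The laws of $X_k$ and $Y_k$ have the same null sets: both are the point mass at $0$ for $k=0$, and both have positive densities otherwise. Stationarity thus implies $\ip{b-b^*}g_r\le0$, which gives the second claim.

For part~2, the projection is nonexpansive at each $x$ and fixes $b_k^*(x)$. Hence
\[
\|b^{t+1}-b^*\|_r^2\le\|b^t-b^*\|_r^2-2\eta\ip{b^t-b^*}{g^t}_r+\eta^2M^2S .
\]
Summing over $t$, as in online gradient descent~\cite{Zinkevich03},
\[
\frac1T\sum_{t=1}^T\ip{b^t-b^*}{g^t}_r\le\frac{2R^2}{\eta T}+\frac{\eta M^2S}2=2RM\sqrt{\frac ST}.
\]
Now apply \eqref{eq:gap}.

For part~3, clipping increases $\ell_\alpha(1,D^*)$ only where $D^*>1-\delta$. The loss is nonnegative, so the increase is at most $\ell_\alpha(1,1-\delta)$. The same bound holds for $\ell_\alpha(0,D^*)$ by symmetry. Since $\Gamma(b,D^*)=D_{f_\alpha}(P_r\|P_b)$, the claim follows.

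\section{Proof of Theorem~\ref{thm:depth}}\label{app:depth}
Let $I_k=[khR/2,\infty)$ and $q=e^{-R^2/(32K)}$. Call $b$ \emph{collapsed} if $b_k\ge3R/4$ on $I_k$ for every $k$.

Suppose $b$ is collapsed and $X_k\in I_k$. Then $X_{k+1}\notin I_{k+1}$ requires $Z_k<-R/(4\sqrt K)$, which has probability at most $q$. So a run started in $I_k$ at layer $k$ ends outside $I_K=[R/2,\infty)$ with probability at most $Kq$.

The cost $u$ equals a constant $\bar u$ on $I_K$, and $|u-\bar u|\le M$ everywhere. We may subtract $\bar u$ from $c_k$ in \eqref{eq:lr}. The Cauchy-Schwarz inequality then gives
\[
|g_k(x)|\le\sqrt K\cdot M\sqrt{Kq}=MK\sqrt q,\qquad x\in I_k.
\]
One update thus changes $b_k$ by at most $\eta MK\sqrt q$ on $I_k$. By assumption, $T\eta MK\sqrt q\le R/4$. Since $b_k^1\equiv R$, induction shows that $b^t$ is collapsed for all $t\le T$. As $X_0=0\in I_0$, the theorem follows.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
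We first record two elementary facts.

\emph{Clipping.} For all $z,v$ and $|y|\le r$,
\begin{equation}\label{eq:clip}
|C_r(z,v)|\le|v|,\quad \ip{z-y}{C_r(z,v)}\ge\ip{[z]_r-y}{v}.
\end{equation}
This is clear if $|z|\le r$. Otherwise $C_r(z,v)$ is $v$ or an orthogonal projection of $v$, which gives the first bound. Write it as $w=v+\mu n$, where $\mu\ge0$ and $\ip nw\ge0$. Then
\begin{align*}
\ip{z-y}w={}&(|z|-r)\ip nw+\mu\ip{rn-y}n\\
&+\ip{[z]_r-y}v,
\end{align*}
and the first two terms are nonnegative.

\emph{The loss.} The derivative of $-\ell_\alpha(1,\sigma(t))$ is $\sigma(t)^{1-1/\alpha}\sigma(-t)$. It equals $2^{1/\alpha-2}$ at $t=0$, and its logarithm has derivative $-\tanh(t/2)-\sigma(-t)/\alpha$. For $|s|\le B$ this gives
\[
|\log a'(s)|\le(\tau B)^2/4+\tau B/\alpha\le\kappa/2 .
\]
As $\kappa\le1$ and $a(0)=0$, on $[-B,B]$ we have
\begin{equation}\label{eq:a}
0<a'\le2,\quad |a'-1|\le\kappa,\quad|a(s)-s|\le\kappa B .
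\end{equation}

Now condition on the current $(\theta,\omega)$, and write $b=b_\theta$, $f=f_\omega$ and $f^*=F_{\omega^*}$. For a function $w$, put $\mathsf d(w)=\E_{P_r}w-\E_{P_b}w$.

\emph{The generator.} The cost $u=a(-f)$ satisfies $|u|\le2B$. So Theorem~\ref{thm:key} applies with $\lambda=1$ and the stated $M$, and $\|g\|_r\le2M\sqrt S$. Also $|c_k|\le M$, which gives
\[
\E|\hat g_G|^2\le\E|v|^2\le(R+M\sqrt{Kd})^2\le\nu^2 .
\]
By Taylor's theorem, $\nabla_\theta A_\theta\,(\theta-\theta^*)$ is within $2\beta\rho^2$ of $A_\theta-A_{\theta^*}$. Hence \eqref{eq:clip}, with $y=A_{\theta^*}(k,x)$, gives
\[
\ip{\theta-\theta^*}{\hat g_G}\ge\ip{b_k(x)-b_{\theta^*,k}(x)}{v}-2\beta\rho^2|v| .
\]
By \eqref{eq:lr}, $\E[v\mid k,x]=g_k(x)$. Moreover $k$ is uniform and $x$ has the law of $Y_k$. Taking expectations,
\begin{align*}
\E\ip{\theta-\theta^*}{\hat g_G}&\ge\ip{b-b_{\theta^*}}g_r-2\beta\rho^2\nu\\
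&\ge\ip{b-b^*}g_r-2M\sqrt S\epsilon_G-2\beta\rho^2\nu .
\end{align*}

\emph{The discriminator.} We have $|\hat g_D|\le4$. The same use of Taylor's theorem and \eqref{eq:clip}, at $X$ and at $X'$, gives
\[
\E\ip{\omega-\omega^*}{\hat g_D}\ge\Psi-8\beta\rho^2,
\]
where
\[
\Psi=\E_{P_r}\big[a'(f)(f^*-f)\big]+\E_{P_b}\big[a'(-f)(f-f^*)\big].
\]

\emph{Cancellation.} By \eqref{eq:a},
\[
-\mathsf d(u)\ge\mathsf d(f)-2\kappa B,\qquad \Psi\ge\mathsf d(f^*-f)-4\kappa B .
\]
The current discriminator cancels in the sum:
\begin{equation}\label{eq:cancel}
-\mathsf d(u)+\Psi\ge\mathsf d(f^*)-6\kappa B .
\end{equation}
By the definition of $\gamma_{\omega^*}$,
\begin{multline}\label{eq:gibbs}
\mathsf d(f^*)+\KL(P_b\|\gamma)-\KL(P_r\|\gamma)\\
=\KL(P_b\|\gamma_{\omega^*})-\KL(P_r\|\gamma_{\omega^*})\ge-\epsilon_D .
\end{multline}
Add the bounds for the two players and insert \eqref{eq:key}, \eqref{eq:cancel} and \eqref{eq:gibbs}. This gives
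\begin{multline}\label{eq:minty}
\KL(P_r\|P_b)\le\E\ip{\theta-\theta^*}{\hat g_G}\\
+\E\ip{\omega-\omega^*}{\hat g_D}+\mathsf e,
\end{multline}
where $\mathsf e=\epsilon_D+2M\sqrt S\epsilon_G+M\Delta+6\kappa B+2\beta\rho^2(\nu+4)$.

Since projection is nonexpansive,
\begin{multline*}
\ip{\theta_t-\theta^*}{\hat g_G}\le\frac{|\theta_t-\theta^*|^2-|\theta_{t+1}-\theta^*|^2}{2\eta_G}+\frac{\eta_G}2|\hat g_G|^2,
\end{multline*}
and likewise for $\omega$. Take total expectations in \eqref{eq:minty} and average over $t$. The distances telescope and start at no more than $2\rho$, which proves \eqref{eq:main}.

Finally let $\alpha=1$. Then $a(s)=\frac2\tau\log(2\sigma(\tau s))$ satisfies $0<a'<2$ and $-\tau/2\le a''\le0$ on all of $\R$. So only \eqref{eq:cancel} used the condition on $\kappa$. Concavity gives $a(f)+a(-f)\le0$, whence
\[
-\mathsf d(u)\ge\E_{P_r}a(f)+\E_{P_b}a(-f).
\]
Applying the tangent inequality to $\Psi$, and then $a(s)\ge s-\tau s^2/4$,
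\begin{align*}
-\mathsf d(u)+\Psi&\ge\E_{P_r}a(f^*)+\E_{P_b}a(-f^*)\\
&\ge\mathsf d(f^*)-\tfrac\tau2\sup|f^*|^2 .
\end{align*}
Using this in place of \eqref{eq:cancel} proves the last claim.

\section{Proof of Theorem~\ref{thm:disc}}\label{app:disc}
The discriminator evaluates the log-likelihood ratio \eqref{eq:llr} along one fixed random bridge to its input. Let $K\ge64R^2$. Draw $W\sim\mathbf W$ once, set $\zeta_k=W_k-khW_K$, and define
\[
y_k(x)=khx+\zeta_k,\qquad 0\le k\le K .
\]
The bridge $\zeta$ is independent of $W_K$, and adding a constant drift does not change it. Hence, for $x$ independent of $\zeta$, the path $y(x)$ has law $\mathbf W$ if $x\sim\gamma$ and law $\mathbf P$ if $x\sim P_r$.

Let $\mathcal L$ be the function \eqref{eq:llr} for $b=b_{\theta^*}$. Put $L=\sqrt{K(R^2+d)}$ and
\[
f^*(x)=\mathbf 1\{|x|\le L\}\,\mathcal L(y(x)).
\]
We first bound the mean over $\zeta$ of
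\[
\epsilon_D=\KL(P_r\|\gamma)-\E_{P_r}f^*+\log\E_\gamma e^{f^*}.
\]

By Markov's inequality, $\{|x|>L\}$ has mass at most $1/K$ under both $\gamma$ and $P_r$. Since $\E_{\mathbf W}e^{\mathcal L}=1$, Jensen's inequality gives
\begin{equation}\label{eq:e1}
\E_\zeta\log\E_\gamma e^{f^*}\le\log(1+1/K)\le1/K .
\end{equation}
Under $\mathbf P$, $\mathcal L$ is the sum of a term bounded by $3R^2/2$ and a martingale with second moment at most $R^2$. So its $L^2$ norm is at most $3R^2$. Its mean, computed in Appendix~\ref{app:key}, equals $\frac12\|b^*\|_r^2-\frac12\epsilon_G^2$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:e2}
\E_\zeta\E_{P_r}f^*\ge\tfrac12\|b^*\|_r^2-\tfrac12\epsilon_G^2-3R^2/\sqrt K .
\end{equation}
Let $\mathrm m(t)=\E|Y-\E[Y\mid\sqrt tY+Z]|^2$, which is nonincreasing with values in $[0,R^2]$. The I-MMSE formula~\cite{Guo05} states that $I(Y;Y+Z)=\frac12\int_0^1\mathrm m(t)\,dt$. We also have
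\begin{align*}
\KL(P_r\|\gamma)&=\tfrac12\E|Y|^2-I(Y;Y+Z),\\
\|b^*\|_r^2&=\E|Y|^2-h\textstyle\sum_k\mathrm m(kh).
\end{align*}
Comparing the Riemann sum with the integral,
\begin{equation}\label{eq:e3}
\KL(P_r\|\gamma)-\tfrac12\|b^*\|_r^2\le R^2/(2K).
\end{equation}
Together, \eqref{eq:e1}--\eqref{eq:e3} give $\E_\zeta\epsilon_D\le\epsilon_G^2/2+4R^2/\sqrt K$.

Also $\E\sum_k|\zeta_{k+1}-\zeta_k|\le\sqrt{Kd}\le L$. Since $\epsilon_D\ge0$, Markov's inequality shows that with probability at least $1-2p$,
\[
\epsilon_D\le\frac{\epsilon_G^2}{2p}+\frac{4R^2}{p\sqrt K},\qquad\sum_k|\zeta_{k+1}-\zeta_k|\le\frac Lp .
\]
Assume this event. Then $\sum_k|y_{k+1}-y_k|\le2L/p$ whenever $|x|\le L$.

With $\Phi_k$ evaluated at $y_k(x)$, define the features
\[
\chi(x)=\Big(\sum_k\Phi_k^\top(y_{k+1}-y_k),\ -\frac h2\sum_k\Phi_k^\top\Phi_k\Big)
\]
for $|x|\le L$, and $\chi(x)=0$ otherwise. They do not depend on $\theta^*$ or on the data. Using the Frobenius norm for the matrix part,
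\[
|\chi|\le2L/p+\sqrt d/2\le N:=3L/p .
\]
The model $F_\omega=\ip\omega\chi/N$ therefore meets our assumptions with $\beta=0$. At $\omega^*=N(\theta^*,\theta^*\theta^{*\top})$ it equals $f^*$, and $|f^*|\le2RL/p+R^2/2\le RN$. So Theorem~\ref{thm:main} applies with $B=RN$ and $\rho=N(\rho_0+\rho_0^2)$.

Here $M\le15R\sqrt{K(R^2+d)}/p$. Thus $M\Delta$ is at most $\Lambda^2/\sqrt K$ times a polynomial in $R,d,1/p$. We now choose the remaining quantities in order:
\begin{enumerate}
\item a polynomial $K$ with $M\Delta+4R^2/(p\sqrt K)\le\epsilon/4$;
\item an inverse-polynomial $\epsilon_0$ with $2M\sqrt S\epsilon_0+\epsilon_0^2/(2p)\le\epsilon/4$;
\item $\tau$ with $\kappa\le1$ and $6\kappa B\le\epsilon/4$;
\item $T=\lceil(20\rho\nu/\epsilon)^2\rceil$ and $\eta_G=\eta_D=\rho/(\nu\sqrt T)$.
\end{enumerate}
Then \eqref{eq:main} is at most $\epsilon$. A training step runs the generator twice and evaluates $\chi$ three times, which gives the stated cost.

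\end{document}
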